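\documentclass[12pt]{article}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\agr}{agr}

\begin{document}
\title{A short proof of a Singleton-type bound for list-decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldberg, Shangguan and Tamo showed that for fixed $L$ and $r<\frac{L}{L+1}$, and for large $n$ with $rn$ an integer, an $(r,L)$ list-decodable code in $[q]^n$ has at most $\max\{(1+o(1))q,L\}\cdot q^{k-1}$ codewords, where $k=n-\lfloor\frac{L+1}{L}rn\rfloor$. We give a shorter proof, which yields an explicit bound without assuming that $n$ is large. It combines Plotkin's count with one inequality: after any $rn$ coordinates are deleted, the distances from a codeword to $L$ other codewords add up to more than $rn$.

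The same inequality recovers the explicit error term of the original proof, throughout its original range. It also shows that for fixed $L$, fixed $0<r<\frac{L}{L+1}$ and all $q\ge L$, the $o(1)$ term can be taken exponentially small in $n$.
\end{abstract}

\section{Introduction}
List-decoding goes back to Elias \cite{Eli57} and Wozencraft \cite{Woz58}. The decoder may answer with a short list that contains the transmitted codeword, and in return it can tolerate more errors. A basic question is how large a code can be, given the number of errors and the size of the list. The purpose of this note is to simplify the proof of the upper bound of Goldberg, Shangguan and Tamo \cite{GST24} for this question.

We write $[q]=\{1,\ldots,q\}$. A \emph{code} of length $n$ is a set $C\subseteq[q]^n$, and its elements are \emph{codewords}. The \emph{Hamming distance} $d(x,y)$ counts the coordinates $i$ with $x_i\ne y_i$.

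\paragraph{Unique decoding.} A code corrects $t$ errors exactly when any two codewords are at distance more than $2t$. For $2t<n$, the Singleton bound \cite{Sin64} says that such a code has size at most $q^{n-2t}$. The distance condition can be restated as follows: after any $t$ coordinates are deleted, any two codewords still differ in more than $t$ places. Our proof rests on extending this form of the condition to lists.

\paragraph{List-decoding.} Unique decoding is the case $L=1$ of the following notion.

\begin{definition}
A code $C\subseteq[q]^n$ is \emph{$(r,L)$ list-decodable} if for every $y\in[q]^n$ at most $L$ codewords $c$ satisfy $d(y,c)\le rn$.
\end{definition}

\subsection{Summary of main results}
Throughout the paper $q\ge2$ and $n,L\ge1$ are integers, $r\in[0,\frac{L}{L+1})$, the product $rn$ is an integer, and
\[
k:=n-\Big\lfloor\frac{L+1}{L}rn\Big\rfloor .
\]

\paragraph{Singleton-type upper bounds.} Shangguan and Tamo \cite{ST23} proved that an $(r,L)$ list-decodable code has size at most $Lq^k$; see \cite[Theorem 2.2]{KR26} for a recent exposition of their argument. The main theorem of \cite{GST24} essentially removes the factor $L$.

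\begin{theorem}[Theorem 3.1 in \cite{GST24}]\label{thm:gst}
Fix $r$ and $L$. If $n$ is sufficiently large, then every $(r,L)$ list-decodable code $C\subseteq[q]^n$ satisfies
\[
|C|\le\max\{(1+o(1))q,\,L\}\cdot q^{k-1},
\]
where the $o(1)$ term is independent of $q$ and tends to zero as $n\to\infty$.
\end{theorem}

When $L\mid rn$ and $q$ is a sufficiently large prime power, there are $(r,L)$ list-decodable Reed--Solomon codes of size $q^k$ \cite{BGM23}, so in that case the theorem is asymptotically sharp. Our contributions are as follows.

\begin{itemize}
\item In Section \ref{sec:main} we give a short, self-contained proof of Theorem \ref{thm:gst}. The bound we obtain (Theorem \ref{thm:main}) needs no lower bound on $n$, and for $r>0$ its error term is less than $L^2/(rn)$.

\item The proof in \cite{GST24} produces a smaller explicit error term, of order $L/(rn)$, provided that $rn\ge L(L-1)$. A few more lines recover exactly that term (Proposition \ref{prop:explicit}).

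\item For fixed $L$, fixed $r>0$ and all $q\ge L$, we improve the error term to $2^{-\Omega(n)}$ (Corollary \ref{cor:exp}).
\end{itemize}

\paragraph{Comparison with earlier proofs.} The only proof of Theorem \ref{thm:gst} known to us is the original one. It takes many codewords with a common restriction, builds a multigraph of their agreements, finds a vertex of large degree, and trims the other vertices to $L$ while preserving enough of that degree. It then selects a set of coordinates that captures the surviving agreements, which is where $n$ must be large. Finally it checks that the remaining coordinates can be split into blocks of suitable sizes, from which the center of a ball is assembled.

We also pass to a common restriction and count agreements, but we fix all the sets of coordinates before looking at any codeword. The center is built once, in Lemma \ref{lem:key}, where the block sizes are simply distances and no rounding occurs. The multigraph, the search for a special vertex, the selection of coordinates and the assumption on $n$ are then unnecessary.

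The ingredients have clear precedents. Assembling a center from blocks of codewords is the method of \cite{ST23}. Centers that modify one codeword on $L$ blocks appear in \cite{Rot22,GST24,AGL24}, with blocks of unequal sizes in \cite{GST24}, and Lemma \ref{lem:key} isolates the general inequality behind this construction. The final count in our proof is Plotkin's \cite{Plo60}. The exponentially small error term comes from counting sets of coordinates that identify a codeword. This is the ``own subset'' method of extremal set theory \cite{EFF85}, which Alrabiah, Guruswami and Li \cite{AGL24} used to bound the alphabet size of list-decodable codes.

\subsection{Organization}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} contains the whole proof of Theorem \ref{thm:gst}, and Section \ref{sec:sharper} contains the two refinements of the error term.

\section{Preliminaries and notations}\label{sec:prelim}
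For $A\subseteq[n]$ and $x,y\in[q]^n$, let $d_A(x,y)$ and $\agr_A(x,y)$ be the numbers of coordinates in $A$ at which $x$ and $y$ differ and agree, respectively. Thus $d_A(x,y)+\agr_A(x,y)=|A|$. Superscripts index codewords, and subscripts index coordinates.

Divide $rn$ by $L$ with remainder, and write
\[
rn=La+b,\qquad 0\le b\le L-1,\qquad s:=L-1-b .
\]
Then $k=n-rn-a$, and $k\ge1$ because $r<\frac{L}{L+1}$. We will use the parameters through the relations
\begin{equation}\label{eq:par}
n-rn=(k-1)+(a+1),\qquad L(a+1)-(rn+1)=s,\qquad 0\le s<L .
\end{equation}

\section{Singleton-type bounds for list-decoding}

\subsection{A bound for every length}\label{sec:main}

\begin{theorem}\label{thm:main}
Every $(r,L)$ list-decodable code $C\subseteq[q]^n$ satisfies
\[
|C|\le\max\Big\{\Big(1+\frac{s}{a+1}\Big)q,\ L\Big\}\cdot q^{k-1}.
\]
\end{theorem}

For $L=1$ this is the Singleton bound. Since $1+\frac{s}{a+1}\le L$, it also contains the bound $Lq^k$ of \cite{ST23}. List-decodability enters the proof only through the next lemma.

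\begin{lemma}\label{lem:key}
Let $C\subseteq[q]^n$ be $(r,L)$ list-decodable, and let $W\subseteq[n]$ have size $n-rn$. Then any distinct codewords $c,c^1,\ldots,c^L$ satisfy
\[
d_W(c,c^1)+\cdots+d_W(c,c^L)>rn .
\]
\end{lemma}

\begin{proof}
Otherwise, the $rn$ coordinates outside $W$ contain disjoint sets $P_1,\ldots,P_L$ with $|P_j|=d_W(c,c^j)$. Let $y$ equal $c^j$ on $P_j$ for each $j$, and equal $c$ elsewhere. Then $d(y,c)\le rn$. Also, $y$ differs from $c^j$ in $|P_j|$ coordinates of $W$ and in at most $rn-|P_j|$ coordinates outside $W$. So $L+1$ codewords lie within distance $rn$ of $y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix disjoint sets $T,A\subseteq[n]$ of sizes $k-1$ and $a+1$. By pigeonhole, there is a set $D\subseteq C$ of codewords that coincide on $T$, with $|C|\le|D|q^{k-1}$. We may assume that $|D|>L$.

Given $c\in D$, list the numbers $\agr_A(c,u)$, $u\in D\setminus\{c\}$, as $x_1\ge x_2\ge\cdots$. Lemma \ref{lem:key} with $W=T\cup A$ gives $\sum_{j=1}^L(a+1-x_j)\ge rn+1$, which by \eqref{eq:par} reads $x_1+\cdots+x_L\le s$. As $s<L$, the term $x_L$ is zero, and so are all later terms. Hence
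\begin{equation}\label{eq:few}
\sum_{u\in D\setminus\{c\}}\agr_A(c,u)\le s\qquad\text{for every }c\in D .
\end{equation}
By Cauchy--Schwarz, at each coordinate at least $|D|^2/q$ of the ordered pairs in $D\times D$ agree. Therefore
\[
(a+1)\frac{|D|^2}{q}\le\sum_{c,u\in D}\agr_A(c,u)\le|D|(a+1+s),
\]
that is, $|D|\le(1+\frac{s}{a+1})q$.
\end{proof}

Theorem \ref{thm:gst} follows at once. For $r>0$ we have $\frac{s}{a+1}<\frac{L^2}{rn}=o(1)$, and for $r=0$ it is implied by the trivial bound $|C|\le q^n$. We also obtain Corollaries 3.2 and 3.3 of \cite{GST24}, now with no assumption that $n$ is large.

\begin{corollary}\label{cor:main}
If $q\ge L$ and $r>0$, then every $(r,L)$ list-decodable code $C\subseteq[q]^n$ has size at most $(1+\frac{L^2}{rn})q^k$. If in addition $rn\equiv L-1\pmod L$, then $|C|\le q^k$.
\end{corollary}

\begin{proof}
For $q\ge L$ the maximum in Theorem \ref{thm:main} equals its first term, and the congruence means that $s=0$.
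\end{proof}

\subsection{Improved error terms}\label{sec:sharper}
This subsection is not needed for Theorem \ref{thm:gst}. We first recover the explicit bound found inside the proof in \cite{GST24}. It is proved there for $a\ge L-1$, which implies the hypothesis below. The two added steps, varying $A$ and using integrality in the count of pairs, are taken from that proof.

\begin{proposition}\label{prop:explicit}
Suppose that $a\ge s$, and let $m:=\lfloor\frac{L+1}{L}rn\rfloor+1$. Then every $(r,L)$ list-decodable code $C\subseteq[q]^n$ satisfies
\[
|C|\le\max\Big\{q+\Big\lfloor\frac{sq}{2m-s}\Big\rfloor,\ L\Big\}\cdot q^{k-1}.
\]
\end{proposition}

\begin{proof}
Take $T$ and $D$ as above, with $|D|>L$. Then \eqref{eq:few} holds for every set $A$ of $a+1$ coordinates among the $m$ coordinates outside $T$. Any $s+1$ agreements of $c$ with other members of $D$ outside $T$ would fit in one such $A$, so each $c\in D$ has at most $s$ of them.

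If the $q$ symbols occur $n_1,\ldots,n_q$ times in a given coordinate of $D$, then the number of ordered pairs of distinct members that agree there is $\sum_j n_j(n_j-1)\ge\sum_j2(n_j-1)=2(|D|-q)$. Hence $2m(|D|-q)\le s|D|$. Since $m\ge a+1>s$, this gives $|D|-q\le\frac{sq}{2m-s}$, and the left side is an integer.
\end{proof}

Much more is gained by letting the set $T$ vary as well.

\begin{theorem}\label{thm:exp}
Let $p:=\binom{k+s-1}{k}\big/\binom{k+a}{k}$. Then every $(r,L)$ list-decodable code $C\subseteq[q]^n$ satisfies
\[
(1-p)|C|\le\max\{q,L\}\cdot q^{k-1}.
\]
\end{theorem}

\begin{proof}
Fix $W\subseteq[n]$ of size $n-rn=k+a$. For a $k$-subset $S\subseteq W$, let $S^-$ be $S$ without its largest element. Call a codeword $c$ \emph{bad for $S$} if at least $L$ other codewords coincide with $c$ on $S^-$, and at least one other codeword coincides with $c$ on $S$.

Group the codewords by their restriction to $S^-$. In a group of size greater than $L$, the codewords that are not bad for $S$ have distinct symbols at the largest element of $S$, so there are at most $q$ of them. Thus at most $\max\{q,L\}\cdot q^{k-1}$ codewords are not bad for $S$. By averaging over $S$, it now suffices to show that each codeword is bad for at most $\binom{k+s-1}{k}$ sets.

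Suppose that $c$ is bad for some set. List the numbers $\agr_W(c,u)-(k-1)$, $u\in C\setminus\{c\}$, as $x_1\ge x_2\ge\cdots$. Badness gives $x_L\ge0$. The corresponding distances on $W$ are $a+1-x_j$, so Lemma \ref{lem:key} gives $x_1+\cdots+x_L\le s<L$, as before. Hence $x_L=0$, and the positive $x_j$ add up to at most $s$. Every set for which $c$ is bad consists of $k$ coordinates of $W$ on which $c$ agrees with one other codeword. The number of such sets is at most
\[
\sum_{j:\,x_j>0}\binom{k+x_j-1}{k}\le\binom{k+s-1}{k}.
\]
The last inequality holds because $\binom{k+x-1}{k}$ counts the multisets of size $k$ drawn from $x$ elements, and a set of $s$ elements contains disjoint subsets whose sizes are the positive $x_j$.
\end{proof}

\begin{corollary}\label{cor:exp}
For every $L\ge1$ and $r\in(0,\frac{L}{L+1})$ there is $\gamma>0$ with the following property. If $n$ is sufficiently large in terms of $r$ and $L$, $rn$ is an integer and $q\ge L$, then every $(r,L)$ list-decodable code $C\subseteq[q]^n$ satisfies
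\[
|C|\le(1+2^{-\gamma n})\,q^{\,n-\lfloor\frac{L+1}{L}rn\rfloor}.
\]
\end{corollary}

\begin{proof}
We have $\binom{k+s-1}{k}\le(n+1)^L$ and $\binom{k+a}{k}\ge2^{\min\{k,a\}}$. Both $k\ge(1-\frac{L+1}{L}r)n$ and $a>\frac{rn}{L}-1$ grow linearly in $n$, so $p\le2^{-\gamma n-1}$ for some $\gamma=\gamma(r,L)>0$ and all large $n$. Theorem \ref{thm:exp} then gives $|C|\le q^k/(1-p)\le(1+2p)q^k$.
\end{proof}

\end{document}
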